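\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ha}{\hat\alpha}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A direct proof of the maximum principle]{A Direct Proof of the Stochastic Maximum Principle for Scalar Jump Diffusions with Piecewise Lipschitz Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

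\begin{abstract}
We give a short proof of the necessary and sufficient stochastic maximum principles of Kameh, Bogso, Menoukeu Pamen and Shu. The state is scalar, with a constant nonzero diffusion coefficient, additive jumps of finite activity, and a drift whose uncontrolled part may be discontinuous at thresholds. After a change of scale, the difference of two controlled states solves a linear equation with bounded coefficients. This gives an exact formula for the difference of their costs, and a spike variation then yields the necessary condition. No smoothing of the drift, Ekeland principle, density estimate or backward equation is needed. The proof shows that an optimal control minimises the Hamiltonian globally, and it requires a fourth moment of the jumps in place of an exponential moment. We also show that, when the drift is discontinuous, the convexity hypothesis of the sufficient condition forces the adjoint process to vanish.
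\end{abstract}

\maketitle

\section{Introduction}

In a stochastic control problem one steers a noisy system so as to make an expected cost as small as possible. The systems considered here are real-valued and obey
\[
\mathrm dX^\alpha_t=b(X^\alpha_t,\alpha_t)\dd t+\sigma\dd B_t+\int_{\R_0}\gamma(z)\,N(\mathrm dz,\mathrm dt),\qquad X_0^\alpha=x,
\]
where $\alpha$ is the control, $B$ is a Brownian motion, $\sigma\neq0$ is constant, and $N$ is a Poisson random measure of finite activity. The cost is
\[
J(\alpha)=\E\Big[\int_0^Tf(t,X^\alpha_t,\alpha_t)\dd t+g(X^\alpha_T)\Big].
\]

The stochastic maximum principle describes an optimal control through a Hamiltonian and an adjoint process. For differentiable coefficients it goes back to Kushner \cite{Ku}; see Peng \cite{Pe} and Yong and Zhou \cite{YZ} for the general theory, and Tang and Li \cite{TL} for systems with jumps. The classical adjoint equation contains $\partial_xb$, and so loses its meaning when the drift switches at a threshold.

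The state equation itself is well understood for such drifts. Zvonkin \cite{Zv} removed a measurable drift by a change of variables. Leobacher and Sz\"olgyenyi \cite{LS} constructed a local transformation for piecewise Lipschitz drifts, which Przyby{\l}owicz and Sz\"olgyenyi \cite{PS} applied to jump diffusions. Aryasova and Pilipenko \cite{AP} expressed the derivative of the flow through local time, for Brownian equations with drift of bounded variation.

On the control side, Mezerdi \cite{Me} and Bahlali, Djehiche and Mezerdi \cite{BDM} treated Lipschitz coefficients. Menoukeu-Pamen and Tangpi \cite{MT} allowed a bounded measurable drift, and Bogso et al.\ \cite{BLKM} allowed the control to multiply a function of bounded variation. These works have no jumps. Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS} obtained necessary and sufficient conditions with jumps, for $b=b_1(x,a)+b_2(x)+b_3(x)$ with $b_1,b_3$ regular and $b_2$ bounded and piecewise Lipschitz. Theirs is the only earlier proof of this result that we know. It transforms and mollifies the equation, applies Ekeland's principle and the smooth theory to the mollified problems, and then passes to the limit in the states, first variations and adjoint processes. The limit rests on a density bound derived from heat kernel estimates.

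This paper proves \cite[Theorems 3.1 and 3.4]{KBMS}, together with the first variation formula on which they depend, without introducing any approximating problem. We read those statements with the corrections listed in Remark~\ref{rem:compare}. Our hypotheses are slightly weaker: the jumps need only a fourth moment, and $b_2$ may be any bounded Borel function that is Lipschitz near $\pm\infty$. The necessary condition comes out in the stronger form of a global minimum of the Hamiltonian.

The proof compares two controlled states $X$ and $Y$ directly. For a suitable scale function $F$, the process $F(Y)-F(X)$ solves a scalar linear equation whose coefficients are difference quotients of Lipschitz functions. Solving it gives the difference of the costs exactly. When $Y$ approaches $X$, one endpoint of each quotient stays fixed at $X_t$. The quotients therefore converge by the definition of the derivative, provided $X_t$ avoids one Lebesgue null set, and it does so for almost every $t$. This is why no estimate on the law of the perturbed state is needed.

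The ingredients have earlier sources. The formulas for the first variation and the adjoint process are those of \cite{KBMS}, which follows \cite{MT}. The function $F$ is the classical scale function, as in \cite{Zv} and \cite[Section 6]{AP}; we apply it only near the discontinuities, in the spirit of \cite{LS,PS,KBMS}. Linearisation by difference quotients is familiar from comparison theorems \cite{EPQ}, and is used for mollified drifts in \cite{MT,KBMS}. Spike variations are classical, and deriving the maximum principle from a formula for the increment of the cost goes back to Rozonoer \cite{Ro}; see \cite{PoS} for exact formulas. Our contribution is to combine these devices on the unsmoothed equation.

Section~\ref{sec:prelim} sets up the problem and states the results on the state equation. Section~\ref{sec:smp} proves the optimality conditions, and Section~\ref{sec:appl} illustrates them on an insurance model. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:prelim}, using three textbook facts recalled in Appendix~\ref{app:aux}.

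\section{A motivating example and preliminary results}\label{sec:prelim}

\subsection{Motivating example and problem formulation}

\subsubsection{Motivating example}
With constant parameters, the insurance surplus model of \cite{KBMS} takes the form
\begin{equation}\label{eq:example}
\mathrm dX_t=\big\{-\mu X_t-\alpha_t+\theta\sgn(X_t)\mathbf 1_{\{|X_t|>K\}}\big\}\dd t+\sigma\dd B_t-\int_{\R_0}z\,N(\mathrm dz,\mathrm dt),
\end{equation}
with $\mu\in\R$ and $\theta,K>0$. The jumps represent claims, and a fixed payment rate is switched on outside $[-K,K]$. The insurer chooses the premium rate $\alpha$ so as to minimise $\E[X_T^2]$.

\subsubsection{General problem formulation}
Let $(\Omega,\cF,(\cF_t),\PP)$ satisfy the usual conditions. It carries a $d$-dimensional $(\cF_t)$-Brownian motion $B$ and an independent $(\cF_t)$-Poisson random measure $N$ with intensity $\nu(\mathrm dz)\dd t$ on $\R_0=\R\setminus\{0\}$. Throughout, $\gamma$ is measurable and
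\begin{equation}\label{eq:noise}
\sigma\in\R^{1\times d}\setminus\{0\},\qquad \nu(\R_0)<\infty,\qquad\int_{\R_0}|\gamma(z)|^4\,\nu(\mathrm dz)<\infty .
\end{equation}
The state $X=X^{\alpha,x}$ solves
\begin{equation}\label{eq:state}
X_t=x+\int_0^tb(X_s,\alpha_s)\dd s+\sigma B_t+\int_0^t\!\int_{\R_0}\gamma(z)\,N(\mathrm dz,\mathrm ds),\qquad t\in[0,T],
\end{equation}
and $J$ is as in the introduction. Let $\A\subseteq\R$ be nonempty, closed and convex.

\begin{defi}
The set $\cA$ of admissible controls consists of the progressive $\A$-valued processes $\alpha$ with $\E\sup_{t\le T}|\alpha_t|^4<\infty$.
\end{defi}

Unique strong solvability of \eqref{eq:state}, which is part of the definition in \cite{KBMS}, holds automatically by Lemma~\ref{lem:state}.

\begin{prob}
For a given $x$, find $\ha\in\cA$ with $J(\ha)=\inf_{\alpha\in\cA}J(\alpha)$.
\end{prob}

The following assumption is in force from now on. It is implied by \cite[Assumption 2.4]{KBMS}.

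\begin{assum}\label{ass}
We have $b(x,a)=b_1(x,a)+b_2(x)+b_3(x)$, where
\begin{itemize}
\item $b_1$ is $C^1$, and $b_1$ and $\partial_xb_1$ are bounded on $\R\times\A$;
\item $b_2$ is bounded, Borel, and Lipschitz on $(-\infty,-R]$ and on $[R,\infty)$ for some $R>0$;
\item $b_3$ is Lipschitz.
\end{itemize}
Moreover, $f$ is Borel and $C^1$ in $(x,a)$, $g$ is $C^1$, and on $[0,T]\times\R\times\A$
\[
|f|+|\partial_xf|\le C(1+x^2+a^2),\qquad |g|+|g'|\le C(1+x^2).
\]
\end{assum}

The derivative of a Lipschitz function is set to $0$ where it does not exist. For processes, ``a.e.'' refers to $\PP\otimes\mathrm dt$. Constants $C$ and $C_q$ depend neither on controls nor on initial values.

\subsection{Regularity of the state equation}

Put $\kappa=2/|\sigma|^2$, and write $\tilde h(x)=\int_0^xh(y)\dd y$ for the primitive of a function $h$. Choose a compactly supported Lipschitz function $\chi$ equal to $1$ on $[-R,R]$, and set
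\[
c=\chi b_2,\qquad \ell=(1-\chi)b_2,\qquad k(x,a)=b_1(x,a)+\ell(x)+b_3(x).
\]
Thus $b=k+c$, the function $\ell$ is Lipschitz, and $c$ is bounded with compact support. Define
\[
u=e^{-\kappa\tilde c},\qquad F=\tilde u,\qquad m(x,a)=u(x)k(x,a).
\]
Since $\tilde c$ is bounded and Lipschitz, $u$ is Lipschitz and lies between two positive constants. Hence $F$ is a bi-Lipschitz bijection of $\R$. Also, $m(\cdot,a)$ is Lipschitz uniformly in $a\in\A$, because $u'=-\kappa cu$ vanishes outside a compact set, on which $k$ is bounded.

\begin{lemm}\label{lem:state}
For all $\alpha\in\cA$ and $x\in\R$, equation \eqref{eq:state} has a unique strong solution $X$. Between the jump times of $N$,
\begin{equation}\label{eq:FX}
\mathrm dF(X_t)=m(X_t,\alpha_t)\dd t+u(X_t)\sigma\dd B_t .
\end{equation}
For each Lebesgue null set $\mathcal N\subset\R$ we have $X_t\notin\mathcal N$ a.e. Finally, $\sup_t|X_t|\le\Xi$ for a random variable $\Xi\in L^4$ that depends on $x$ but not on $\alpha$.
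\end{lemm}

Fix $\alpha$, $x$ and $X=X^{\alpha,x}$. For a bounded Borel function $h$, let
\begin{align*}
\Lambda_t(h)=\kappa\Big(&\tilde h(X_t)-\tilde h(x)-\int_0^th(X_s)b(X_s,\alpha_s)\dd s-\int_0^th(X_s)\sigma\dd B_s\\
&-\int_0^t\!\int_{\R_0}\big\{\tilde h(X_{s-}+\gamma(z))-\tilde h(X_{s-})\big\}N(\mathrm dz,\mathrm ds)\Big).
\end{align*}
This expression is linear in $h$, and it is continuous in $t$ because the jumps cancel. It\^o's formula (S1) of Appendix~\ref{app:aux} gives
\begin{equation}\label{eq:Lip}
\Lambda_t(h)=\int_0^th'(X_s)\dd s\qquad\text{if $h$ is Lipschitz.}
\end{equation}
Following \cite{KBMS}, define $\Phi=\Phi^{\alpha,x}$ by
\begin{equation}\label{eq:Phi}
\Phi_{t,s}=\exp\Big\{\int_t^s\big(\partial_xb_1(X_r,\alpha_r)+b_3'(X_r)\big)\dd r+\Lambda_s(b_2)-\Lambda_t(b_2)\Big\},\qquad t\le s.
\end{equation}

We now compare $X$ with a second state $Y=X^{\beta,y}$, where $\beta\in\cA$ and $y\in\R$. Set
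\[
U_t=F(Y_t)-F(X_t),\quad \rho_t=\int_0^1u\big(X_t+\lambda(Y_t-X_t)\big)\dd\lambda,\quad \delta_t=b(X_t,\beta_t)-b(X_t,\alpha_t).
\]
Then $U=\rho\,(Y-X)$, $|\log\rho|\le C$ and $|\delta_t|\le C\mathbf 1_{\{\beta_t\ne\alpha_t\}}$. For a locally Lipschitz function $h$, let
\[
[h]_t=\frac{h(Y_t)-h(X_t)}{F(Y_t)-F(X_t)}\quad\text{if }Y_t\neq X_t,\qquad [h]_t=\frac{h'(X_t)}{u(X_t)}\quad\text{if }Y_t=X_t .
\]
In both cases $h(Y_t)-h(X_t)=[h]_tU_t$. Finally, put
\begin{equation}\label{eq:E}
\cE_t=\exp\Big\{\int_0^t\Big([m(\cdot,\beta_s)]_s-\frac{|\sigma|^2}2[u]_s^2\Big)\dd s+\int_0^t[u]_s\,\sigma\dd B_s\Big\}\prod_{0<s\le t}\frac{\rho_s}{\rho_{s-}},
\end{equation}
the product being over the jump times of $N$. We write $\cE^0$ for this process when $(\beta,y)=(\alpha,x)$.

\begin{lemm}[Exact linearisation]\label{lem:lin}
The following hold.
\begin{itemize}
\item[(i)] $U_t=\cE_t\big(U_0+\int_0^t\cE_s^{-1}u(X_s)\delta_s\dd s\big)$.
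\item[(ii)] The variable $\cE_*=\sup_{t}(\cE_t\vee\cE_t^{-1})$ satisfies $\E[\cE_*^q]\le C_q$ for every $q\ge1$.
\item[(iii)] $\cE^0_t=\Phi_{0,t}\,u(X_t)/u(x)$.
\end{itemize}
\end{lemm}

\begin{lemm}[Continuity]\label{lem:cont}
Let $y_n\to x$, and let $\beta^n\in\cA$ satisfy $(\PP\otimes\mathrm dt)(\beta^n\ne\alpha)\to0$. Mark the objects associated with $(\beta^n,y_n)$ by a superscript $n$. Along a subsequence, almost surely,
\[
Y^n\to X,\qquad\rho^n\to u(X),\qquad\log\cE^n\to\log\cE^0\qquad\text{uniformly on }[0,T],
\]
and for almost every $t$ we have $\beta^n_t=\alpha_t$ for all large $n$.
\end{lemm}

Taking $\beta=\alpha$ in these lemmas identifies $\Phi$ as the first variation process.

\begin{thm}\label{thm:flow}
Assume \eqref{eq:noise} and Assumption~\ref{ass}. For $\alpha\in\cA$, $x\in\R$ and $q\ge1$,
\[
\E\sup_{t\le s}\big(\Phi^{\alpha,x}_{t,s}\big)^q\le C_q,\qquad
\lim_{y\to x}\E\sup_{t}\Big|\frac{X^{\alpha,y}_t-X^{\alpha,x}_t}{y-x}-\Phi^{\alpha,x}_{0,t}\Big|^q=0 .
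\]
For each $t$, the map $x\mapsto X_t^{\alpha,x}$ has a version in $W^{1,q}_{\mathrm{loc}}(\R)$ with weak derivative $\Phi^{\alpha,x}_{0,t}$.
\end{thm}

These four results are proved in Appendix~\ref{app:proofs}.

\section{Stochastic Maximum Principle}\label{sec:smp}

\subsection{Main results}
The initial value $x$ is now fixed. The Hamiltonian is
\[
H(t,x,p,a)=f(t,x,a)+b(x,a)p,
\]
and the adjoint process of a control $\alpha$, with state $X$ and first variation $\Phi$, is
\begin{equation}\label{eq:P}
P_t=\E\Big[\Phi_{t,T}\,g'(X_T)+\int_t^T\Phi_{t,s}\,\partial_xf(s,X_s,\alpha_s)\dd s\,\Big|\,\cF_t\Big].
\end{equation}
It is well defined by Lemma~\ref{lem:state} and Theorem~\ref{thm:flow}. Since $\Phi_{0,t}\Phi_{t,s}=\Phi_{0,s}$, the process
\begin{equation}\label{eq:M}
M_t=\Phi_{0,t}P_t+\int_0^t\Phi_{0,s}\,\partial_xf(s,X_s,\alpha_s)\dd s
\end{equation}
is a martingale. We take $M$, and hence $P$, c\`adl\`ag.

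\begin{thm}[Necessary condition]\label{thm:nec}
Assume \eqref{eq:noise} and Assumption~\ref{ass}. Let $\ha\in\cA$ be optimal, with state $X$. Then the first variation of $X$ exists and is given by \eqref{eq:Phi}, and the adjoint process \eqref{eq:P} of $\ha$ satisfies
\begin{equation}\label{eq:min}
H(t,X_t,P_t,\ha_t)=\min_{a\in\A}H(t,X_t,P_t,a)\qquad\text{a.e.}
\end{equation}
In particular, for every $\beta\in\cA$,
\begin{equation}\label{eq:vi}
\partial_aH(t,X_t,P_t,\ha_t)\,(\beta_t-\ha_t)\ge0\qquad\text{a.e.}
\end{equation}
\end{thm}

\begin{thm}[Sufficient condition]\label{thm:suf}
Assume \eqref{eq:noise} and Assumption~\ref{ass}. Let $\ha\in\cA$ have state $X$ and adjoint process $P$. Suppose that $g$ is convex and that, for a.e.\ $(\omega,t)$, the map $(x,a)\mapsto H(t,x,P_t,a)$ is convex on $\R\times\A$ and
\begin{equation}\label{eq:suf}
\partial_aH(t,X_t,P_t,\ha_t)\,(a-\ha_t)\ge0\qquad\text{for all }a\in\A .
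\end{equation}
Then $\ha$ is optimal. If $b_2$ is not Lipschitz, these hypotheses also imply that $P_t=0$ and $\partial_xf(t,X_t,\ha_t)=0$ a.e., and that $g'(X_T)=0$ a.s.
\end{thm}

\begin{remark}\label{rem:compare}
Three points should be kept in mind when comparing with \cite{KBMS}.
\begin{enumerate}
\item Problem 2.1 there displays a supremum, but the inequalities in the theorems, the introduction and the application all refer to minimisation. We minimise.
\item The formulas there are written for $\sigma=1$, that is, $\kappa=2$. The exponent printed in \cite[Theorem 3.1]{KBMS} then agrees with \eqref{eq:Phi}, except that it omits $-2\int_t^s(b_2b_3)(X_r)\dd r$. This is a misprint. The product of $b_2$ with the whole Lipschitz part of the drift does appear in \cite[Theorem 2.8]{KBMS}, and without it the formula fails to give the first variation even for $b_2\equiv1$.
\item The Hamiltonian there has an additional term $p\int\gamma\dd\nu$. It does not depend on $(x,a)$ and affects none of the statements.
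\end{enumerate}
\end{remark}

\noindent\textbf{Proof strategy.} Lemma~\ref{lem:lin} turns a difference of costs into a difference of Hamiltonians, with no remainder, at the price of an adjoint variable that depends on both controls. Lemma~\ref{lem:cont} shows that this dependence is continuous. Changing the optimal control on a short time interval then gives \eqref{eq:min}.

The first two steps form the next lemma. Fix $\alpha\in\cA$. For $\beta\in\cA$, use the notation of Section~\ref{sec:prelim} with $y=x$, and define the (non-adapted) process
\[
p^\beta_t=\frac{u(X_t)}{\cE_t}\Big(\cE_T[g]_T+\int_t^T\cE_s\,[f(s,\cdot,\beta_s)]_s\dd s\Big).
\]

\begin{lemm}\label{lem:cost}
The following hold.
\begin{itemize}
\item[(i)] For every $\beta\in\cA$,
\[
J(\beta)-J(\alpha)=\E\int_0^T\big\{H(t,X_t,p^\beta_t,\beta_t)-H(t,X_t,p^\beta_t,\alpha_t)\big\}\dd t .
\]
\item[(ii)] The adjoint process of $\alpha$ is $P_t=\E[p^\alpha_t\mid\cF_t]$.
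\item[(iii)] If $\beta^n\in\cA$, $(\PP\otimes\mathrm dt)(\beta^n\ne\alpha)\to0$ and $\sup_{n,t}|\beta^n_t|\in L^4$, then $\E\sup_t|p^{\beta^n}_t-p^\alpha_t|\to0$.
\end{itemize}
\end{lemm}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The assertion on the first variation is Theorem~\ref{thm:flow}. Fix $a\in\A$ and set
\[
\Gamma_t=H(t,X_t,P_t,a)-H(t,X_t,P_t,\ha_t),\qquad \eta=\E\int_0^T\Gamma_t^-\dd t<\infty .
\]
We show that $\eta=0$. Divide $[0,T]$ into $n$ intervals of equal length. One of them, say $I_n$, satisfies $\E\int_{I_n}\Gamma_t^-\dd t\ge\eta/n$. Define
\[
\beta^n_t=a\quad\text{if $t\in I_n$ and $\Gamma_t<0$},\qquad \beta_t^n=\ha_t\quad\text{otherwise.}
\]
These controls are admissible and satisfy the hypotheses of Lemma~\ref{lem:cost}(iii) with $\alpha=\ha$. The process $\delta^n_t=b(X_t,\beta^n_t)-b(X_t,\ha_t)$ is adapted, bounded by $C$, and zero outside $I_n$. In particular $\E[P_t\delta^n_t]=\E[p_t^{\ha}\delta_t^n]$ by Lemma~\ref{lem:cost}(ii). Optimality and Lemma~\ref{lem:cost}(i) give
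\[
0\le J(\beta^n)-J(\ha)=\E\int_{I_n}\big\{-\Gamma_t^-+(p^{\beta^n}_t-p^{\ha}_t)\delta^n_t\big\}\dd t
\le-\frac\eta n+\frac{CT}n\,\E\sup_t|p^{\beta^n}_t-p^{\ha}_t| .
\]
Multiply by $n$ and let $n\to\infty$. Lemma~\ref{lem:cost}(iii) yields $\eta=0$, so $\Gamma\ge0$ a.e.

Letting $a$ run through a countable dense subset of $\A$ proves \eqref{eq:min}, since $H$ is continuous in $a$. Inequality \eqref{eq:vi} is the first-order condition for this minimum over the convex set $\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
Write $f_x(t)=\partial_xf(t,X_t,\ha_t)$.

\emph{Case 1: $b_2$ is Lipschitz.} Here the classical argument applies. By Lemma~\ref{lem:state}, $b$ is differentiable at $(X_t,\ha_t)$ a.e. Put $b_x(t)=\partial_xb(X_t,\ha_t)$. By \eqref{eq:Lip}, $\Phi_{t,s}=\exp\int_t^sb_x(r)\dd r$, which is bounded. Given $\beta\in\cA$ with state $Y$, set
\[
D=Y-X,\qquad w_t=b(Y_t,\beta_t)-b(X_t,\ha_t)-b_x(t)D_t .
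\]
The noise cancels in $D$, so $\dot D=b_xD+w$ and $D_s=\int_0^s\Phi_{t,s}w_t\dd t$. As $|D|+|w|\le C(1+\Xi)$, Fubini's theorem and \eqref{eq:P} give
\[
\E\Big[g'(X_T)D_T+\int_0^Tf_x(t)D_t\dd t\Big]=\E\int_0^TP_tw_t\dd t .
\]
Combining this with $g(Y_T)-g(X_T)\ge g'(X_T)D_T$, we obtain
\[
J(\beta)-J(\ha)\ge\E\int_0^T\big\{H(t,Y_t,P_t,\beta_t)-H(t,X_t,P_t,\ha_t)-\partial_xH(t,X_t,P_t,\ha_t)D_t\big\}\dd t .
\]
By convexity the integrand is at least $\partial_aH(t,X_t,P_t,\ha_t)(\beta_t-\ha_t)$, which is nonnegative by \eqref{eq:suf}.

\emph{Case 2: $b_2$ is not Lipschitz.} By Assumption~\ref{ass}, $b_2$ is then not even locally Lipschitz. A convex function on $\R$ is locally Lipschitz, and so are $f(t,\cdot,a)$, $b_1(\cdot,a)$ and $b_3$. Convexity of $H(t,\cdot,P_t,a)$ therefore forces $P_t=0$ a.e. By right continuity, almost surely $P_t=0$ for all $t<T$.

The martingale \eqref{eq:M} is thus continuous and of finite variation on $[0,T)$, and starts at $0$. Hence it vanishes on $[0,T)$, and $f_x=0$ a.e. Its terminal value $M_T=\Phi_{0,T}g'(X_T)$ is $\cF_{T-}$-measurable, because $\Phi_{0,\cdot}$ is continuous and $X_T=X_{T-}$ a.s. So $M_T=M_{T-}=0$, that is, $g'(X_T)=0$.

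It follows that $X_T$ minimises the convex function $g$. Likewise, $f_x=0$ and \eqref{eq:suf} show that $(X_t,\ha_t)$ minimises the convex function $f(t,\cdot,\cdot)=H(t,\cdot,0,\cdot)$ on $\R\times\A$, a.e. Therefore $\ha$ is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
By the mean value theorem and Lemma~\ref{lem:state},
\begin{equation}\label{eq:dom}
|[g]_T|+|[f(s,\cdot,\beta_s)]_s|\le C\Theta,\qquad \sup_t|p_t^\beta|\le C\cE_*^2\,\Theta,
\end{equation}
where $\Theta=1+\Xi^2+\sup_t|\beta_t|^2\in L^2$. Lemma~\ref{lem:lin}(ii) and H\"older's inequality give $\|\cE_*^2\Theta\|_{L^{3/2}}\le C\|\Theta\|_{L^2}$.

(i) Since $U_0=0$, Lemma~\ref{lem:lin}(i) and Fubini's theorem give, path by path,
\begin{align*}
&g(Y_T)-g(X_T)+\int_0^T\big\{f(s,Y_s,\beta_s)-f(s,X_s,\beta_s)\big\}\dd s\\
&\qquad=[g]_TU_T+\int_0^T[f(s,\cdot,\beta_s)]_s\,U_s\dd s=\int_0^Tp_t^\beta\delta_t\dd t .
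\end{align*}
Add $\int_0^T\{f(t,X_t,\beta_t)-f(t,X_t,\alpha_t)\}\dd t$ and take expectations.

(ii) For $\beta=\alpha$ we have $[h]_s=h'(X_s)/u(X_s)$, and Lemma~\ref{lem:lin}(iii) gives
\[
\frac{u(X_t)\,\cE^0_s}{\cE^0_t\,u(X_s)}=\Phi_{t,s}.
\]
So $p^\alpha_t$ is the random variable inside the conditional expectation in \eqref{eq:P}.

(iii) Work along a subsequence given by Lemma~\ref{lem:cont}. Since $f$ and $g$ are differentiable in $x$, almost surely
\[
[g]^n_T\to\frac{g'(X_T)}{u(X_T)},\qquad [f(s,\cdot,\beta^n_s)]^n_s\to\frac{\partial_xf(s,X_s,\alpha_s)}{u(X_s)}\quad\text{for almost every }s .
\]
By \eqref{eq:dom} and dominated convergence in $s$, $\sup_t|p^{\beta^n}_t-p^\alpha_t|\to0$ a.s. These variables are bounded in $L^{3/2}$, so they tend to $0$ in $L^1$. The same argument applies to every subsequence of $(\beta^n)$, which proves the claim.
\end{proof}

\section{Application}\label{sec:appl}

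We return to \eqref{eq:example}, with $J(\alpha)=\E[X_T^2]$ and $\A=[-\bar a,\bar a]$ for some $\bar a>0$.

\begin{prop}
Assume \eqref{eq:noise} with $\gamma(z)=-z$. Every optimal control satisfies
\[
\ha_t=\bar a\sgn(P_t)\quad\text{a.e.\ on }\{P_t\ne0\},\qquad\text{where }P_t=2\,\E[\Phi_{t,T}X_T\mid\cF_t].
\]
No admissible control satisfies all the hypotheses of Theorem~\ref{thm:suf}.
\end{prop}

\begin{proof}
Assumption~\ref{ass} holds with $b_1=-a$, $b_2=\theta\sgn(x)\mathbf 1_{\{|x|>K\}}$ and $b_3=-\mu x$. The control enters $H$ only through $-ap$, so \eqref{eq:min} gives the first claim. Since $b_2$ is discontinuous, the hypotheses of Theorem~\ref{thm:suf} would imply $X_T=0$ a.s. But $e^{\mu T}X_T$ differs by a bounded random variable from
\[
\int_0^Te^{\mu t}\sigma\dd B_t-\int_0^T\!\int_{\R_0}e^{\mu t}z\,N(\mathrm dz,\mathrm dt).
\]
This variable is unbounded, as its first term is a nondegenerate Gaussian independent of the second.
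\end{proof}

\section{Concluding remarks}

One identity, Lemma~\ref{lem:lin}(i), supplies the stability of the state, the first variation and the increment of the cost. It relies on the state being scalar and on a single scale function serving all controls. The argument as given therefore does not cover the time-dependent measurable drifts of \cite{MT}, or the controlled discontinuities of \cite{BLKM}. Theorem~\ref{thm:suf} also shows that a sufficient condition useful for threshold models needs a hypothesis other than convexity of $H$ in the state.

\appendix

\section{Proof of the preliminary results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
Any solution $X$ has continuous quadratic variation $|\sigma|^2t$. So (S1) gives the claim on null sets. It also gives \eqref{eq:FX}, because $\frac12|\sigma|^2u'+cu=0$ Lebesgue-a.e.

Conversely, $G=F^{-1}$ has the Lipschitz derivative $1/u(G)$, and $G''=\kappa c(G)/u(G)^2$ Lebesgue-a.e. By (S1), if
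\[
\mathrm dZ_t=m(G(Z_t),\alpha_t)\dd t+u(G(Z_t))\sigma\dd B_t,
\]
then $X=G(Z)$ satisfies $\mathrm dX_t=b(X_t,\alpha_t)\dd t+\sigma\dd B_t$. The two equations are thus equivalent between jump times, and the equation for $Z$ is uniquely solvable by (S2). Solve it up to the first jump time of $N$, add the jump $\gamma(z)$ to $X$, and repeat. There are finitely many jumps on $[0,T]$, so this proves existence and uniqueness.

Finally, $|b(x,a)|\le C(1+|x|)$ on $\R\times\A$, and Gronwall's inequality gives
\[
\sup_t|X_t|\le\Xi:=C\Big(1+|x|+\sup_t|\sigma B_t|+\int_0^T\!\int_{\R_0}|\gamma(z)|\,N(\mathrm dz,\mathrm dt)\Big).
\]
By \eqref{eq:noise}, $\Xi\in L^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
(i) Subtract \eqref{eq:FX} for $X$ from \eqref{eq:FX} for $Y$, and use $m(X_t,\beta_t)-m(X_t,\alpha_t)=u(X_t)\delta_t$. Between jump times,
\[
\mathrm dU_t=U_t\big([m(\cdot,\beta_t)]_t\dd t+[u]_t\,\sigma\dd B_t\big)+u(X_t)\delta_t\dd t .
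\]
There $\cE$ solves the same equation without the last term, so It\^o's product rule gives $\mathrm d(U_t/\cE_t)=\cE_t^{-1}u(X_t)\delta_t\dd t$. At a jump time $t$, the difference $Y-X$ does not jump. Hence $U=\rho\,(Y-X)$ is multiplied by $\rho_t/\rho_{t-}$, and so is $\cE$. Thus $U/\cE$ is continuous, and (i) follows.

(ii) The quotients $[m(\cdot,\beta_t)]_t$ and $[u]_t$ are bounded by $C$, since $m(\cdot,a)$, $u$ and $F^{-1}$ are uniformly Lipschitz. As $|\log\rho|\le C$,
\[
\log\cE_*\le C+C\,N(\R_0\times[0,T])+\sup_t\Big|\int_0^t[u]_s\,\sigma\dd B_s\Big| .
\]
The Poisson variable has all exponential moments. By (S3) so does the supremum, with bounds independent of the controls and initial values.

(iii) Here $Y=X$ and $\rho=u(X)=e^{-\kappa\tilde c(X)}$. Let $\mathcal N$ be a null set outside which $\ell$, $b_3$ and $\tilde c$ are differentiable and $\tilde c\,'=c$. Outside $\mathcal N$, the function $u$ and all the functions $m(\cdot,a)$ are differentiable, with $u'/u=-\kappa c$ and $\partial_xm/u=\partial_xk-\kappa ck$. By Lemma~\ref{lem:state}, $X_t\notin\mathcal N$ a.e. Using $\frac12|\sigma|^2\kappa^2=\kappa$ and $k+c=b$, we find from \eqref{eq:E} that
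\begin{align*}
\log\cE^0_t&=\int_0^t(\partial_xk-\kappa cb)(X_s,\alpha_s)\dd s-\kappa\int_0^tc(X_s)\sigma\dd B_s-\kappa\sum_{0<s\le t}\big\{\tilde c(X_s)-\tilde c(X_{s-})\big\}\\
&=\int_0^t\partial_xk(X_s,\alpha_s)\dd s+\Lambda_t(c)+\log\frac{u(X_t)}{u(x)} .
\end{align*}
Now $\partial_xk=\partial_xb_1+b_3'+\ell'$ outside $\mathcal N$, and $\int_0^t\ell'(X_s)\dd s+\Lambda_t(c)=\Lambda_t(b_2)$ by \eqref{eq:Lip}. Comparison with \eqref{eq:Phi} proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
By Lemma~\ref{lem:lin}(i) and (ii),
\[
\sup_t|Y^n_t-X_t|\le C(\cE^n_*)^2\Big(|y_n-x|+\int_0^T\mathbf 1_{\{\beta^n_t\neq\alpha_t\}}\dd t\Big)\longrightarrow0\quad\text{in probability.}
\]
Choose a subsequence along which this convergence is almost sure and $\mathbf 1_{\{\beta^n\ne\alpha\}}\to0$ a.e. Then $\rho^n\to u(X)$ uniformly, so each of the finitely many jump factors in \eqref{eq:E} converges.

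For a.e.\ $(\omega,t)$, we have $\beta^n_t=\alpha_t$ for large $n$, and $X_t$ lies outside the null set $\mathcal N$ of the preceding proof. At such points the definition of the derivative gives
\[
[u]^n_t\to\frac{u'(X_t)}{u(X_t)},\qquad [m(\cdot,\beta^n_t)]^n_t\to\frac{\partial_xm(X_t,\alpha_t)}{u(X_t)} .
\]
These quotients are uniformly bounded. By dominated convergence and Doob's inequality, both integrals in \eqref{eq:E} converge in $L^2$, for the supremum norm in $t$, to those defining $\cE^0$. Along a further subsequence they converge almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The moment bound follows from Lemma~\ref{lem:lin}(ii) and (iii). For $\beta=\alpha$ and $y\ne x$ we have $\delta=0$, and Lemma~\ref{lem:lin}(i) reads
\[
\frac{X_t^{\alpha,y}-X_t^{\alpha,x}}{y-x}=\frac{\rho_0}{\rho_t}\,\cE_t .
\]
The supremum over $t$ of the right side is bounded in every $L^q$, uniformly in $x$ and $y$. By Lemma~\ref{lem:cont}, every sequence $y_n\to x$ has a subsequence along which the right side converges a.s., uniformly in $t$, to $u(x)\cE_t^0/u(X_t)=\Phi_{0,t}$. Uniform integrability gives the stated limit.

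The map $x\mapsto X_t^{\alpha,x}\in L^q(\Omega)$ is therefore Lipschitz and everywhere differentiable. Hence $X_t^{\alpha,x}=X_t^{\alpha,0}+\int_0^x\Phi_{0,t}^{\alpha,y}\dd y$ as a Bochner integral. With a jointly measurable version of the integrand, the right side is the required Sobolev version.
\end{proof}

\section{Auxiliary results}\label{app:aux}

Besides elementary martingale theory and It\^o calculus, we used the following standard facts.

\begin{itemize}
\item[(S1)] \cite[Chapter IV, Section 7]{Pr}. Let $Z$ be a real semimartingale with continuous quadratic variation $[Z,Z]^c$. By the occupation times formula, $\int_0^T\mathbf 1_{\mathcal N}(Z_t)\dd[Z,Z]^c_t=0$ a.s.\ for every Borel set $\mathcal N$ of Lebesgue measure zero. It\^o's formula holds for $\varphi(Z)$ whenever $\varphi\in C^1(\R)$ has a locally absolutely continuous derivative, with any Borel version of $\varphi''$.

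\item[(S2)] \cite[Chapter 1, Section 6]{YZ}. Consider a Brownian It\^o equation whose coefficients are progressive, and are Lipschitz in the state and bounded at the origin uniformly in $(\omega,t)$. It has a unique strong solution for each $\cF_0$-measurable initial value. By shifting time, it may also be started at a stopping time.

\item[(S3)] \cite[Chapter IV, Section 3]{RY}. If $L$ is a continuous local martingale with $L_0=0$ and $\langle L\rangle_T\le v$ for a constant $v>0$, then $\PP(\sup_{t\le T}|L_t|\ge r)\le2e^{-r^2/(2v)}$ for all $r>0$.
\end{itemize}

\end{document}
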